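# Free Boundaries at Polylogarithmic Cost: Semi-Discrete Unbalanced Optimal Transport with Arbitrary Target Penalties and Rough Densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Semi-discrete unbalanced optimal transport (UOT) is in general a free boundary problem. A solver must discover which part of the source is transported and which of the $n$ target atoms are discarded or saturated. Existing global guarantees for the semi-dual are polynomial in $n$ or in the inverse of the entropic parameter $\varepsilon$. For the quadratic cost in fixed dimension, we remove both dependences. We minimize the semi-dual from a cold start in $O(\Lambda\log^7N)$ Newton steps, uniformly in $\varepsilon\ge0$. Here $N$ bounds $n$, the inverse accuracy and the size of the data, and the source density is any measurable function within a factor $\Lambda$ of a log-concave one. The target penalty is an arbitrary separable convex function. The source penalty may be KL, $\chi^2$, or the capacity constraint of partial transport. In the plane with $\varepsilon=0$, the running time is nearly linear in $n$. The proof smooths the semi-dual along the constant direction only, and traps every Newton iterate in a window narrower than the smoothing scale.

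## 1. Introduction

Unbalanced optimal transport replaces the marginal constraints of optimal transport by convex penalties (Liero et al., 2018; Chizat et al., 2018). Its semi-discrete form has a source density and $n$ target atoms. It is used in quantization (Bourne et al., 2018) and in particle schemes for congested flows (Leclerc et al., 2020).

Genans (2026) studied the entropic semi-dual with a $\chi^2$ target penalty. That work bounds the Hessian by the transported masses divided by $\varepsilon$, so the condition number at the optimum does not depend on $n$. Its accelerated method takes $\tilde O(\varepsilon^{-1/2})$ iterations locally and $\tilde O(\sqrt{n/\varepsilon})$ globally. We ask whether the transported masses control the geometry strongly enough to remove both $n$ and $\varepsilon$ from the global complexity.

There are three obstacles. First, the self-concordance constant of the semi-dual is of order $1/\varepsilon$, and at $\varepsilon=0$ a cell can vanish during a very short step. Second, the penalties create free boundaries (Caffarelli and McCann, 2010). A Hessian only sees the current set of saturated or discarded points, and a step can change that set. Third, a rough density makes the Hessian discontinuous.

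**Contributions.**

- **Semi-dual geometry.** For a log-concave source, we bound the total error of a Newton step by the transported masses, with no dependence on $\varepsilon$ or $n$ (Theorem 3). A step may destroy cells, but these cells carry little mass.
- **Free boundaries.** We handle nonsmooth penalties on both marginals in $O(\log^6N)$ Newton steps (Theorem 8). No regularity of the free boundary is assumed.
- **Rough densities.** We extend the bound to measurable densities within a factor $\Lambda$ of a log-concave one (Theorem 9, the main result). This gives nearly linear time in the plane (Corollary 10). We also show that, in $\mathbb R^3$, instances with polynomially large $\Lambda$ encode bipartite matching (Proposition 11).

## 2. Background on Unbalanced Optimal Transport

Let $\mu=f\,dx$ on a compact convex set $\Omega\subset\mathbb R^d$, let $\nu=\sum_{j=1}^n\beta_j\delta_{y_j}$, and let $c(x,y)=|x-y|^2/2$. For $\varepsilon\ge0$ and Csiszár divergences with convex generators $\varphi_1,\varphi_2$, the problem is
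$$\min_{\pi\ge0}\int c\,d\pi+\varepsilon\,\mathrm{KL}(\pi\mid\mu\otimes\nu)+\rho_1D_{\varphi_1}(\pi_1\mid\mu)+\rho_2D_{\varphi_2}(\pi_2\mid\nu).$$

**Supply and demand.** The penalties enter the dual through
$$\Phi(s)=\sup_{r\ge0}\{rs-\rho_1\varphi_1(r)-\varepsilon(r\log r-r)\},\qquad S=\Phi',\qquad q_j(s)=\beta_j(\varphi_2^*)'(-s/\rho_2).$$
We call $S$ the *supply* and $q_j$ the *demand*. The supply is nondecreasing and the demands are nonincreasing.

| Penalty | Supply $S(s)$ at $\varepsilon=0$ | Demand $q_j(s)$ |
|---|---|---|
| Exact marginal | $1$ | $\beta_j$ |
| KL | $e^{s/\rho_1}$ | $\beta_je^{-s/\rho_2}$ |
| $\chi^2$ | $(1+s/\rho_1)_+$ | $\beta_j(1-s/\rho_2)_+$ |
| Capacity constraint | $\mathbb 1_{s\ge0}$ | $\beta_j\mathbb 1_{s\le0}$ |

For any $\varepsilon$, the function $\log S$ is the inverse of the monotone graph $\ell\mapsto\rho_1\partial\varphi_1(e^\ell)+\varepsilon\ell$. Hence $S(s)e^{-s/\varepsilon}$ is nonincreasing when $\varepsilon>0$. It also follows that $S$ is log-concave for all four penalties above, and for all power entropies of exponent at least $1$.

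## 3. The UOT Semi-Dual: Formulation and Properties

The dimension $d$ is fixed. Constants $c,C$ depend only on $d$, and *polynomial* means at most $N^c$.

**Setting 1.** For some $N\ge\max(n,10)$, the following hold.

1. $B(0,1/N)\subset\Omega\subset B(0,N)$, $|y_j|\le N$, $|y_j-y_k|\ge1/N$ for $j\ne k$, $\beta_j\in[1/N,N]$, and $0\le\varepsilon\le N$.
2. $f_0/\Lambda\le f\le f_0$ for a given log-concave $f_0:\Omega\to[1/N,N]$ and some $\Lambda\le N$. We write $\mu_0=f_0\,dx$.
3. $S:\mathbb R\to[0,N]$ is nondecreasing and log-concave, with $S(N)\ge1/N$. If $\varepsilon>0$, then $S(s)e^{-s/\varepsilon}$ is nonincreasing.
4. Each $q_j:[-B,B]\to[0,N]$ is nonincreasing, where $B\le N$.

We minimize over $\mathcal K=[-B,B]^n$. Restricting to $\mathcal K$ and truncating $S$ and $q_j$ at $N$ preserves the optimum whenever $B$ and $N$ exceed the optimal potentials, densities and masses. The setting remains valid when $N$ increases, and our bounds depend on $N$ only through $\log N$. With $f_0$ constant, item 2 covers every density bounded above and below.

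### 3.1 Semi-Dual Formulation and Gradient

For $g\in\mathbb R^n$, put
$$a_j(x,g)=g_j-c(x,y_j)+\varepsilon\log\beta_j,\qquad\psi=\varepsilon\log\sum_je^{a_j/\varepsilon},\qquad w_j=e^{(a_j-\psi)/\varepsilon}.$$
When $\varepsilon=0$, we take $\psi=\max_ja_j$, and $w_j$ is the indicator of the Laguerre cell $\{a_j=\psi\}$. Eliminating the source potential gives, up to sign and an additive constant, the convex semi-dual
$$\mathcal J(g)=\mathcal T_\mu(g)-\sum_j\int_0^{g_j}q_j,\qquad\mathcal T_\mu(g)=\int\Phi(\psi(x,g))\,d\mu(x).$$
**Until Section 4.2 we assume $\mu=\mu_0$.**

Let $Q=N+N\mu_0(\Omega)$. Extend $q_j$ by $Q$ on $(-\infty,-B)$ and by $0$ on $(B,\infty)$. The partial derivatives of $\mathcal T_\mu$ lie in $[0,Q]$, so projecting onto $\mathcal K$ does not increase the extended $\mathcal J$.

Let $\xi$ be a real random variable with density $\frac12e^{-|\xi|}$. For $\sigma>0$, define
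$$\mathcal J_\sigma(g)=\mathbb E\,\mathcal J(g+\sigma\xi\mathbf 1).$$
Adding a constant to $g$ does not change $w_j$. This smoothing therefore acts on the two penalties and leaves the cells intact. Writing $S_\sigma(s)=\mathbb E\,S(s+\sigma\xi)$ and $q_{j,\sigma}(s)=\mathbb E\,q_j(s+\sigma\xi)$, we get
$$\nabla_j\mathcal J_\sigma(g)=m_j(g)-q_{j,\sigma}(g_j),\qquad m_j(g)=\int S_\sigma(\psi)\,w_j\,d\mu_0.$$
The total mass $M=\sum_jm_j$ is at most $Q-N$.

Each $F\in\{S_\sigma,S_\sigma',q_{j,\sigma},-q_{j,\sigma}'\}$ is a nonnegative mixture of translates of $e^{-|s|/\sigma}$. Hence
$$F(s+s')\le e^{|s'|/\sigma}F(s).\tag{1}$$

We may *deactivate* an atom. Its potential is then treated as $-\infty$ in $\psi$ and $w$, and its mass is $0$. Its stored potential, and hence its demand, is unchanged.

**Proposition 2 (Structure of the Masses).** *(Proof in Appendix A.) For every set of active atoms:*

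*(a) Each $m_j$ is log-concave in $g$.*

*(b) The mass $m_j$ is nonincreasing in $g_k\in[-\infty,\infty)$ for $k\ne j$, and $m_j(g+s\mathbf 1)$ is nondecreasing in $s$. The total mass $M$ is nondecreasing in each $g_k$.*

*(c) $\|m(g)-m(g')\|_1\le N^c(1+1/\sigma)\|g-g'\|_\infty$.*

*(d) Where all active masses are positive, $m$ is differentiable. Its Jacobian $H$ is symmetric, with nonpositive off-diagonal entries and nonnegative row sums.*

### 3.2 The Newton Error Is Controlled by the Masses

**Theorem 3 (Mass Bound on the Newton Error).** *(Proof in Appendix A.) Suppose all active masses $m_j=m_j(g)$ are positive. Let $h\ge0$ and $u_j=(Hh)_j/m_j$. Then $\sum_jm_ju_j\ge0$ and $m_j(g+h)\le m_je^{u_j}$. Moreover,*
$$\sum_j\big(m_je^{u_j}-m_j(g+h)\big)\le\sum_jm_j(e^{u_j}-1-u_j)+\frac{\|h\|_\infty}\sigma\sum_jm_ju_j.$$

No cell exceeds its predicted mass, and the total shortfall is of second order. The estimate requires no stability of the Hessian.

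### 3.3 Comparison of Potentials

Fix $\omega=N^{-a}$, where $a$ is a large constant depending on $d$. For $\omega/2\le\sigma\le4/\omega$, we use the strictly decreasing demands
$$p_j(s)=(q_{j,\sigma}(s)+\omega)e^{-\omega s}.$$
By (1), the *slopes* $k_j=-(\log p_j)'$ satisfy
$$\omega\le k_j\le\omega+1/\sigma\le5/\sigma,\qquad k_j(s+s')\le e^{2|s'|/\sigma}k_j(s).\tag{2}$$
We abbreviate $p_j(g_j)$ to $p_j$. The *deficit* and the *excess* are
$$D=\sum_{j=1}^n(p_j-m_j)_+,\qquad X=\sum_{j=1}^n(m_j-p_j)_+.$$
They satisfy
$$D=\sum_jp_j-M+X.\tag{3}$$

**Lemma 4 (Comparison).** *(Proof in Appendix A.) Suppose that, with all atoms active, $m_j(\bar g)>p_j(\bar g_j)+\varrho$ for every $j$. Then every state with $X\le\varrho$ has $g_j\le\bar g_j$ for all active $j$.*

## 4. Monotone Newton Methods on the Semi-Dual

A *Newton step* consists of $O(1)$ evaluations of $m$ and $H$ and one approximate solve of a symmetric diagonally dominant system of size at most $n$.

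### 4.1 Log-Concave Sources with Free Boundaries

Let $A$ be a large constant, chosen after $a$. Polynomial bounds and the constants $c,C$ do not depend on $A$. Set
$$\zeta=N^{-A},\quad L=\lceil CA\log N\rceil\ge6,\quad t=\frac1{60L},\quad T=60L^2,\quad\eta=e^{-L}\zeta,\quad\gamma=\frac t{10L}.$$

The first subroutine gives every cell an inverse polynomial mass while barely changing the residual.

**Lemma 5 (Reopening).** *(Proof in Appendix B.) Suppose all atoms are active, and $\|g\|_\infty$ and $\sum_jp_j$ are polynomial. Using $n$ approximate convex minimizations over $\Omega$, one can compute $g'=\mathrm{Reopen}(g)$ such that*
$$g'\ge g-\zeta\mathbf 1,\quad D(g')\le D(g)+\zeta,\quad X(g')\le X(g)+\zeta,\quad m_j(g')\ge e^{-L}p_j(g_j')\ \text{ for all }j.$$

The second subroutine raises the smallest ratios $m_j/p_j$ from $e^{-L}$ to $1$. It sets aside the cells that collapse on the way.

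> **Sweep$(g)$**, with parameters $\kappa_j>0$. Start with all atoms active. For $k=1,\dots,T$, put $\lambda_k=e^{kt-L}$ and do the following.
>
> 1. Deactivate every atom with $m_j<\eta$, and recompute $m$.
> 2. For active $j$, set $r_j=\min\{t,(\log(\lambda_kp_j/m_j))_+\}$.
> 3. Find $h$ with $(Hh)_j+\kappa_jm_jh_j=m_j\tilde r_j$ for active $j$, where $r_j\le\tilde r_j\le r_j+\eta$. Add $h_j$ to each active $g_j$.
>
> Finally, reactivate all atoms.

The gap between $r$ and $\tilde r$ is the tolerance of the linear solver. The matrix is a strictly diagonally dominant M-matrix, so $h\ge0$. We call a step *regular* if every active $j$ satisfies
$$h_j\le t\sigma,\qquad\kappa_jh_j\le2t,\qquad\tfrac45\kappa_j\le k_j\le\kappa_j\ \text{ on }[g_j,g_j+h_j].$$

**Proposition 6 (A Sweep Halves the Deficit).** *(Proof in Appendix C.) Suppose a sweep starts with $m_j\ge e^{-L}p_j$ for all $j$, with deficit $D_0$ and excess $X_0$. As long as its steps are regular, $X\le X_0+3TQ\zeta$. If all its steps are regular, it ends with*
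$$D\le\tfrac12(D_0+X_0)+3TQ\zeta.$$

It remains to make every step regular. At the largest scale the slopes are nearly constant, and a maximum principle suffices. At each later scale, the previous solution shifted down is a subsolution, and shifted up it is a strict supersolution. Lemma 4 then traps the iterates in a window of width $O(t\sigma)$.

> **Algorithm 1.**
>
> 1. Set $\sigma=4/\omega$, $g=-\omega^{-1}\log(Q/\omega)\,\mathbf 1$ and $\kappa_j=5/\sigma$.
> 2. *Stage:* repeat $g\leftarrow\mathrm{Sweep}(\mathrm{Reopen}(g))$ $L$ times.
> 3. If $\sigma\le\omega$, return the projection of $g$ onto $\mathcal K$.
> 4. Put $g^\circ=g$ and $\sigma\leftarrow\sigma/(1+\gamma)$. Then set $W=t\sigma/10$, $\kappa_j=e^{4W/\sigma}k_j(g_j^\circ)$ and $g=g^\circ-W\mathbf 1$. Go to line 2.

**Proposition 7 (Trapping).** *(Proof in Appendix D.) If $A$ is large enough, every Newton step of Algorithm 1 is regular. Every stage ends with $D+X\le\varrho$, where $\varrho:=10LTQ\zeta\le\omega$.*

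**Theorem 8 (Complexity with Free Boundaries).** *(Proof in Appendix D.) In Setting 1 with $\mu=\mu_0$, Algorithm 1 returns $g\in\mathcal K$ with $\mathcal J(g)\le\min_{\mathcal K}\mathcal J+1/N$. It uses $O(\log^6N)$ Newton steps and $O(\log^4N)$ reopenings.*

### 4.2 Rough Densities

We now allow any $f$ with $f_0/\Lambda\le f\le f_0$. The masses are no longer log-concave. However, $\mathcal T_\mu$ is linear in $\mu$ and is convex for every nonnegative measure. Hence both $\mathcal T_{\mu_0}-\mathcal T_\mu$ and $\mathcal T_\mu-\mathcal T_{\mu_0}/\Lambda$ are convex. The reference semi-dual is thus a global nonlinear preconditioner with condition number $\Lambda$, whatever $n$, $\varepsilon$ and the penalties are.

> **Algorithm 2.** Replace $S$ by $S_{\sigma_1}$, where $\sigma_1=1/(4NQ)$. Start at $g^0=0$. For $k=0,1,\dots$, compute $b^k=\nabla\mathcal T_{\mu_0-\mu}(g^k)\ge0$. Let $g^{k+1}$ be the output of Algorithm 1 for the source $\mu_0$ and the demands $q_j+b_j^k$, with $N$ replaced by a large power of $N$.

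In words, each atom is asked to absorb its own demand plus the fictitious mass currently in its cell.

**Theorem 9 (Main Result).** *(Proof in Appendix E.) In Setting 1, after $O(\Lambda\log N)$ iterations, Algorithm 2 returns $g\in\mathcal K$ with*
$$\mathcal J(g)\le\min_{\mathcal K}\mathcal J+1/N.$$
*It uses $O(\Lambda\log N)$ gradient evaluations for $\mu$. For $\mu_0$, it uses $O(\Lambda\log^7N)$ Newton steps and $O(\Lambda\log^5N)$ reopenings.*

For running times we use real arithmetic and an integration oracle, as is usual in semi-discrete transport (Agarwal et al., 2024). Evaluating or inverting a smoothed supply or demand costs one operation, as does evaluating its derivative. So does integrating $G(a_j)f$ or $G(a_j)f_0$ over a triangle or segment, where $G$ is a smoothed supply or its derivative.

**Corollary 10 (Nearly Linear Time).** *(Proof in Appendix E.) Suppose $d=2$, $\varepsilon=0$, and $\Omega$ is a convex polygon with $O(n)$ sides. Then Algorithm 2 runs in expected time $\Lambda\,n\log^{O(1)}N$.*

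This covers partial transport, capacity constraints, convex storage fees, and the KL–$\chi^2$ and $\chi^2$–$\chi^2$ models. The next result indicates why a hypothesis on the source is hard to avoid.

**Proposition 11 (Large Contrast Encodes Matching).** *(Proof in Appendix F.) From a bipartite graph with $n$ edges, one can build an instance of Setting 1 with $d=3$, $\varepsilon=0$ and $\Lambda\le N=n^{O(1)}$. Its optimal value, known to within $1/N$, determines whether the graph has a perfect matching.*

Replacing $\Lambda$ by $\log^{O(1)}\Lambda$ in Theorem 9 would therefore decide bipartite matching with polylogarithmically many such steps. This is a reduction, not an unconditional lower bound.

## Comparison to the literature

**Transport algorithms.** In the table, $\delta$ is the accuracy and the penalty weights are fixed.

| Method | Penalties | Global guarantee |
|---|---|---|
| Sinkhorn (Pham et al., 2020) | KL–KL, $\varepsilon>0$ | $\tilde O(1/\varepsilon)$ iterations |
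| Adaptive NAG (Genans, 2026) | $\chi^2$ target, $\varepsilon>0$ | $\tilde O(\sqrt{n/\varepsilon})$ iterations |
| Oliker–Prussner (see Mérigot and Thibert, 2021) | Balanced | $O(n^3/\delta)$ iterations |
| Damped Newton (Kitagawa et al., 2019; Bansil and Kitagawa, 2021) | Balanced; capacities | Linear rate that degrades with $n$ |
| Cost scaling (Agarwal et al., 2024) | Balanced | Time $n^{O(d)}\log(1/\delta)$ |
| **Theorem 9** | Any convex target penalty, log-concave supply, $\varepsilon\ge0$ | $O(\Lambda\log^7N)$ steps |

The earlier methods allow more general costs and sources than we do. Agarwal et al. also give a nearly linear time algorithm, but it is polynomial in the inverse accuracy. Kitagawa et al. (2019, Remark 1.3) raise the question of controlling Newton's damping as $n$ grows.

**Techniques.** Log-concavity of the masses follows from Prékopa (1973). It was used for market shares by Caplin and Nalebuff (1991), and for stability of transport potentials by Ruan (2026). Monotone updates from a subsolution go back to Oliker and Prussner (1988). Smoothing complementarity conditions by convolution is due to Chen and Mangasarian (1996). The rescaled Voronoi diagram in Lemma 5 is a standard initialization (Meyron, 2019). The outer iteration is analyzed by relative smoothness (Bauschke et al., 2017; Lu et al., 2018).

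Liu, Sidford and Tu (2026) use a maximum principle to follow a path in polylogarithmically many steps for M-matrix scaling. They note that their argument does not extend to the corresponding obstacle problem, which is the linear analogue of the difficulty treated in Proposition 7.

## 5. Conclusion

For the quadratic cost and a source comparable to a log-concave one, semi-discrete UOT needs only polylogarithmically many Newton steps. Entropic regularization is not needed for this, and the target penalty can be chosen on modelling grounds alone.

We have not optimized the exponents or run experiments. Discrete sources, general costs and supplies that are not log-concave lie outside our results. We do not know whether the factor $\Lambda$ can be reduced to $\sqrt\Lambda$.

## Appendix A. Proofs of Proposition 2, Theorem 3 and Lemma 4

We use Prékopa's theorem: if $F(x,g)$ is log-concave, so is $g\mapsto\int F(x,g)\,dx$. In particular, $S_\sigma$ is log-concave. It is also positive, nondecreasing and $C^1$, and $S_\sigma(s)e^{-s/\varepsilon}$ is nonincreasing when $\varepsilon>0$.

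**Proof of Proposition 2.**

(a) Each $a_j$ is concave in $(x,g)$, and each difference $a_k-a_j$ is affine. If $\varepsilon=0$, then $S_\sigma(\psi)w_j$ equals $S_\sigma(a_j)$ times the indicator of a convex set, so it is log-concave.

If $\varepsilon>0$, then $\log w_j=-\log\sum_ke^{(a_k-a_j)/\varepsilon}$ is concave. We have
$$\log(S_\sigma(\psi)w_j)=G(a_j,\log w_j),\qquad G(s,b)=b+\log S_\sigma(s-\varepsilon b).$$
The function $G$ is concave and nondecreasing in both arguments, because $0\le\varepsilon(\log S_\sigma)'\le1$. So the composition is concave. In both cases, multiply by $f_0\mathbb 1_\Omega$ and apply Prékopa's theorem.

(b) For $\varepsilon>0$, the integrand of $m_j$ is $[S_\sigma(\psi)e^{-\psi/\varepsilon}]e^{a_j/\varepsilon}$, which is nonincreasing in $g_k$. For $\varepsilon=0$, raising $g_k$ shrinks cell $j$ and leaves $S_\sigma(a_j)$ unchanged. The other claims follow from the monotonicity of $S_\sigma$, since $M=\int S_\sigma(\psi)\,d\mu_0$.

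(c) The function $S_\sigma$ is $(N/\sigma)$-Lipschitz, and $\psi$ is $1$-Lipschitz in $g$ for the sup norm. At $\varepsilon=0$, the maximizing index changes only on at most $n^2$ slabs of width $4N\|g-g'\|_\infty$. For $\varepsilon>0$, the weight $w_j$ is the probability that $j$ maximizes $a_k+\varepsilon G_k$, where the $G_k$ are independent Gumbel variables. The same slab bound holds for each value of $(G_k)$.

(d) By dominated convergence, $M$ is differentiable, with
$$\partial_jM=\int S_\sigma'(\psi)w_j\,d\mu_0\ge0.$$
By (a), one-sided directional derivatives exist and satisfy $m_j'(g;h)+m_j'(g;-h)\le0$. Their sum over $j$ is zero, so equality holds for each $j$. A concave function with two-sided directional derivatives is differentiable, and this applies to $\log m_j$.

The Jacobian of a gradient is symmetric. Its row sums are therefore the $\partial_jM$, and its off-diagonal signs follow from (b). ∎

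**Proof of Theorem 3.** The bound $m_j(g+h)\le m_je^{u_j}$ is the tangent inequality for $\log m_j$. Also,
$$\sum_jm_ju_j=\langle\nabla M,h\rangle=\int S_\sigma'(\psi)\langle w,h\rangle\,d\mu_0\ge0.$$
Convexity gives $\psi(x,g+h)\ge\psi+\langle w,h\rangle$. By monotonicity of $S_\sigma$ and (1),
$$M(g+h)-M(g)\ge\int\big[S_\sigma(\psi+\langle w,h\rangle)-S_\sigma(\psi)\big]d\mu_0\ge\Big(1-\frac{\|h\|_\infty}\sigma\Big)\sum_jm_ju_j.$$
Subtracting this from $\sum_jm_j(e^{u_j}-1)$ gives the claim. ∎

**Proof of Lemma 4.** Suppose $s=g_j-\bar g_j>0$ is maximal among the active atoms. By Proposition 2(b),
$$m_j(g)\ge m_j(\bar g+s\mathbf 1)\ge m_j(\bar g)>p_j(\bar g_j)+\varrho\ge p_j(g_j)+\varrho.$$
This contradicts $X\le\varrho$. ∎

## Appendix B. Proof of Lemma 5: Reopening

Let $z=\zeta N^{-c_1}$, with $c_1$ a large constant. Put $s_0=\inf\{s:S_\sigma(s)\ge z\}$. Since $S_\sigma(N)\ge1/(2N)$, we have $s_0\in[-\infty,N]$. Write $\psi^+=\max(\psi(\cdot,g),s_0)$.

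**Step 1: raise each cell until it almost appears.** The function $F_j=\psi^+-a_j(\cdot,g)$ is convex on $\Omega$. Find $x_j\in\Omega$ with $F_j(x_j)\le\min F_j+z^2$, and set
$$\hat g_j=g_j+\big(F_j(x_j)-z^2+\varepsilon\log z\big)_+.$$
The vector $\hat g$ is polynomially bounded. Hats will denote quantities evaluated at $\hat g$.

Every raised atom satisfies $\hat a_j\le\psi^++\varepsilon\log z$ on $\Omega$. Every atom satisfies
$$\hat a_j\le\psi^+\ \text{ on }\Omega,\qquad\hat a_j(x_j)\ge\psi^+(x_j)+\varepsilon\log z-z^2.\tag{4}$$

Consider a raised atom $j$. Where $\psi\ge s_0$, we have $\hat w_j\le z$ almost everywhere. For $\varepsilon=0$ this holds because the cell meets that region only at ties, which form a null set. Where $\psi<s_0$, we have $\hat\psi\le s_0+\varepsilon\log(1+nz)$, and so $S_\sigma(\hat\psi)\le2z$. Thus $\hat m_j\le Qz$.

The other atoms lose mass and keep their demand. Moreover, $\sum_jp_j-M$ does not increase. By (3), both $X$ and $D$ increase by at most $nQz$.

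**Step 2: break ties.** Put
$$g_j^\flat=\frac{|y_j|^2}2-\varepsilon\log\beta_j-\frac{|y_j|^2}{4N^2},\qquad x_j^\flat=\frac{y_j}{2N^2}.$$
For $k\ne j$,
$$(a_j-a_k)(x_j^\flat,g^\flat)=\frac{|y_j-y_k|^2}{4N^2}\ge\frac1{4N^4}.$$
Define $g'=(1-z)\hat g+zg^\flat$ and $x_j'=(1-z)x_j+zx_j^\flat$. Since $a_j-a_k$ is affine, (4) gives
$$(a_j-a_k)(x_j',g')\ge\varepsilon\log z-z^2+z/(4N^4).$$

The ball of radius $z/(16N^5)$ around $x_j'$ lies in $\Omega$. On it, $a_j-a_k\ge\varepsilon\log z$ for all $k$, so $w_j\ge z/n$.

If $s_0$ is finite, then on the same ball
$$\psi\ge a_j\ge s_0+\varepsilon\log z-N^cz\ge s_0+\varepsilon\log z-\sigma,$$
which gives $S_\sigma(\psi)\ge z^2/e$. If $s_0=-\infty$, then $S_\sigma\ge z$ everywhere. In both cases $m_j(g')\ge(z/N)^c$. The demands are polynomial, so $m_j(g')\ge e^{-L}p_j(g_j')$ when the constant $C$ in $L$ is large.

Finally, $\|g'-\hat g\|_\infty\le N^cz$. By Proposition 2(c) and (2), the vectors $m$ and $p$ change by at most $N^cz$ in $\ell^1$. These exponents do not depend on $c_1$, so taking $c_1$ large proves the remaining claims. ∎

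## Appendix C. Proof of Proposition 6: A Sweep Halves the Deficit

Consider step $k$, and let primes denote values after the step. For active $j$, write
$$\theta_j=m_j/p_j,\qquad v_j=\kappa_jh_j,\qquad u_j=\tilde r_j-v_j=(Hh)_j/m_j.$$

**Excess.** Let $s\in[0,1]$ be such that $k_j\le\kappa_j$ on $[g_j,g_j+sh_j]$ for all active $j$. At $g+sh$, the mass of $j$ is at most $m_je^{su_j}$, and its demand lies in $[p_je^{-sv_j},p_j]$. Its excess is therefore at most
$$p_j(\theta_je^{\tilde r_j}-1)_+\le(m_j-p_j)_++2\eta m_j,$$
where we used $m_je^{r_j}\le\max(m_j,p_j)$. Hence
$$X(g+sh)\le X(g)+2Q\eta.\tag{5}$$

By Proposition 2(b), a deactivation increases the other masses by a total of at most the removed mass. It also decreases $M$ by at most that amount. The total mass removed during a sweep is at most $n\eta$.

At reactivation, each returning atom faces all the competitors it had when it was removed, with potentials at least as large. Its mass is thus below $\eta$. Reactivation therefore increases each of $D$ and $X$ by at most $n\eta$. Together with (5), this proves the bound on $X$.

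Before reactivation, $\sum_jp_j$ never increases and $M$ drops by at most $n\zeta$ in total. By (3), both the current deficit and the total decrease of $\sum_jp_j$ are at most
$$\bar D=D_0+X_0+(2n+2TQ)\zeta.$$

**Lost mass.** In a regular step, $0\le\tilde r_j,v_j\le2t$. Hence
$$e^{u_j}-1-u_j\le u_j^2\le2t(\tilde r_j+v_j).$$
Since $\sum_jm_ju_j\ge0$, we have $\sum_jm_jv_j\le\sum_jm_j\tilde r_j$. Also $u_j\le\tilde r_j$. Theorem 3 now gives
$$\ell_k:=\sum_j(m_je^{u_j}-m_j')\le5t\sum_jm_j\tilde r_j.$$

If $r_j>0$, then $\theta_j<\lambda_k\le1$. In that case
$$\frac{\theta_jr_j}{\lambda_k}\le\frac{\theta_j}{\lambda_k}\log\frac{\lambda_k}{\theta_j}\le1-\theta_j,\qquad\text{and, for }k<T,\qquad\frac{\theta_jr_j}{\lambda_k}\le t\le\frac{t(1-\theta_j)}{1-\lambda_k}.$$
Put $e_T=1$ and $e_k=t/(1-\lambda_k)$ for $k<T$. Then $\ell_k/\lambda_k\le5t(e_k\bar D+Q\zeta)$.

The inequality $(1-e^{-x})^{-1}\le1+1/x$ gives $\sum_ke_k\le2+L+\log T\le3L$. Therefore
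$$\sum_k\ell_k/\lambda_k\le\bar D/4+5LQ\zeta.\tag{6}$$

**A Lyapunov function.** Let $V_k=\sum_{j=1}^n(p_j-m_j/\lambda_k)_+$, evaluated after step $k$. With $\lambda_0=e^{-L}$, we have $V_0=0$, and $V_T$ is the deficit before reactivation. Each deactivated atom adds at most $\eta e^L=\zeta$ to this quantity.

For an active atom, write $p_j'=p_je^{-\tilde v_j}$. Regularity gives $0\le v_j-\tilde v_j\le\tilde v_j/4$. The choice of $r_j$ gives
$$\chi_j:=\theta_je^{\tilde r_j}/\lambda_k\ge\min(1,\theta_j/\lambda_{k-1}).$$
We use $(1-\chi e^{-s})_+\le(1-\chi)_++s$ for $\chi,s\ge0$, and $p_j'\tilde v_j\le p_j-p_j'$. These yield
$$\Big(p_j'-\frac{m_je^{u_j}}{\lambda_k}\Big)_+=p_j'\big(1-\chi_je^{-(v_j-\tilde v_j)}\big)_+\le\Big(p_j-\frac{m_j}{\lambda_{k-1}}\Big)_++\frac{p_j-p_j'}4.$$
Replacing $m_je^{u_j}$ by $m_j'$ adds at most $\ell_k/\lambda_k$ to the sum. Inactive terms do not change. Summing over $k$ and using (6),
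$$V_T\le n\zeta+\bar D/2+5LQ\zeta.$$
Reactivation adds at most $n\zeta$. Since $3n+5LQ\le2TQ$, the claim follows. ∎

## Appendix D. Proofs of Proposition 7 and Theorem 8

**Lemma 12 (A Priori Bounds).** *Suppose all atoms are active and $X\le\omega$.*

*(i) If $s_1\ge N$ and $p_j(s_1)\le2\omega$ for all $j$, then $\max_jg_j\le s_1+N^3$.*

*(ii) We have $\max_jg_j\le\omega^{-1}\log(Q/\omega)+N^3$ and $p_j(g_j)\ge\omega^2/(eQ)$. If also $D\le1$, then $\min_jg_j\ge-\omega^{-1}\log(Q/\omega)$.*

*Proof.* (i) Suppose $g_j>s_1+N^3$. Since $0\le c\le2N^2$, we have $\psi\ge N$ on $\Omega$. Thus $M\ge\mu_0(\Omega)/(2N)$.

Any atom with $g_k\le s_1$ has $a_k-a_j<-\varepsilon\log(2N)$, and hence $w_k\le1/(2N)$. These atoms carry at most $M/2$. The other atoms carry at most $2n\omega+X\le3N\omega$, which is less than $M/2$ for large $a$. This is a contradiction.

(ii) Apply (i) with $s_1=\omega^{-1}\log(Q/\omega)$. Then use $p_j\ge\omega e^{-\omega g_j}$ and $\omega N^3\le1$. If $D\le1$, then $\omega e^{-\omega g_j}\le m_j+1\le Q$, which gives the lower bound. ∎

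**Proof of Proposition 7.** Since $L=O(A\log N)$, we can make $\varrho$ and $e^{-L}\le\zeta$ smaller than any prescribed $N^{-c}/L$ by taking $A$ large. In particular, $\varrho\le\omega$.

*A stage with regular steps.* Suppose a stage starts with $X=0$ and with polynomial $\|g\|_\infty$ and $D$. As long as the steps are regular, Lemma 5 and Proposition 6 give $X\le4LTQ\zeta$.

The hypotheses of Lemma 5 persist from one round to the next. Potentials fall by at most $\zeta$ per round, Lemma 12 bounds them above, and $\sum_jp_j\le Q+D$. In each round,
$$D_{\rm new}\le\tfrac12(D+\zeta+4LTQ\zeta)+3TQ\zeta.$$
After $L$ rounds, the initial deficit contributes at most $\zeta$. Therefore
$$D+X\le8LTQ\zeta+8TQ\zeta\le\varrho.$$
It remains to check the starting conditions and the regularity of the steps.

*First stage.* Initially $Q\le p_j\le2Q^2/\omega$, so $X=0$ and $D$ is polynomial. All $\kappa_j$ equal $\kappa=5\omega/4$, and (2) gives $4\kappa/5\le k_j\le\kappa$ everywhere.

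At an index maximizing $h_j$, Proposition 2(d) gives $(Hh)_j\ge0$. Hence $\kappa\|h\|_\infty\le\|\tilde r\|_\infty\le2t$, and so $\|h\|_\infty\le2t\sigma/5$. Every step is regular.

*Later stages: two barriers.* Let $\sigma^\circ=(1+\gamma)\sigma$ be the previous scale. Let $m^\circ,p^\circ$ be the masses and demands at $g^\circ$ at that scale. By induction and Lemma 12,
$$|m_j^\circ-p_j^\circ|\le\varrho,\qquad p_j^\circ\ge\omega^2/(eQ).$$

Outside an event of probability $e^{-L}$, we have $|\xi|\le L$, and then $|\sigma^\circ\xi-\sigma\xi|\le\gamma\sigma L=W$. Monotonicity of $S$ and $q_j$ therefore gives, at the new scale,
$$m_j(g^\circ-W\mathbf 1)\le m_j^\circ+Qe^{-L},\qquad p_j(g_j^\circ-W)\ge p_j^\circ e^{\omega W}(1-Qe^{-L}/\omega),$$
$$m_j(g^\circ+W\mathbf 1)\ge m_j^\circ-Qe^{-L},\qquad p_j(g_j^\circ+W)\le p_j^\circ e^{-\omega W}(1+Qe^{-L}/\omega).$$
We have $N^{-c}/L\le\omega W\le1$. For large $A$, the gain of order $p_j^\circ\omega W$ dominates all error terms. Hence $X(g^\circ-W\mathbf 1)=0$, and $\bar g=g^\circ+W\mathbf 1$ satisfies the hypothesis of Lemma 4. By Lemma 12, the starting potential and deficit are polynomial.

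*Later stages: trapping.* Suppose all earlier steps of the stage were regular. Only reopenings lower potentials, and $L\zeta\le W$. With Lemma 4, every active atom satisfies
$$g_j^\circ-2W\le g_j\le g_j^\circ+W.$$
On $[g_j^\circ-2W,g_j^\circ+2W]$, (2) gives
$$\tfrac45\kappa_j\le e^{-8W/\sigma}\kappa_j\le k_j\le\kappa_j\le6/\sigma.$$

Let $s\le1$ be maximal such that $g_j+sh_j\le g_j^\circ+2W$ for all active $j$. By (5), the excess at $g+sh$ is at most $\varrho$. Lemma 4 then improves the bound to $g_j+sh_j\le g_j^\circ+W$, which forces $s=1$. Consequently $h_j\le3W\le t\sigma$ and $\kappa_jh_j\le1.8t$. The step is regular. ∎

**Proof of Theorem 8.** At the last stage $\sigma\le\omega$, so $Qe^{-1/\sigma}\le\omega$. It follows that $p_j(N+1)\le2\omega$ and $p_j(-N-1)\ge Q-\omega>M+1$. By Lemma 12(i) and $D\le1$, the final iterate satisfies $\|g\|_\infty\le2N^3$.

Hence $|p_j-q_{j,\sigma}(g_j)|\le(4QN^3+2)\omega$. Combined with $D+X\le\omega$, this gives
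$$\|\nabla\mathcal J_\sigma(g)\|_1\le5nQN^3\omega.$$
We also have $|\mathcal J-\mathcal J_\sigma|\le nQ\sigma$. By convexity, for any $g^\star\in\mathcal K$,
$$\mathcal J(g)-\mathcal J(g^\star)\le15nQN^6\omega+2nQ\omega,$$
which is at most $1/N$ for large $a$. The final projection does not increase $\mathcal J$.

There are $O(\gamma^{-1}\log N)=O(\log^3N)$ stages. Each has $L$ reopenings and $LT=O(\log^3N)$ Newton steps. ∎

## Appendix E. Proofs of Theorem 9 and Corollary 10

**Proof of Theorem 9.** Replacing $\Phi$ by $\mathbb E\,\Phi(\cdot+\sigma_1\xi)$ changes $\mathcal J$ by at most $1/(4N)$. It therefore suffices to reach accuracy $1/(2N)$ for the smoothed supply.

By Proposition 2(c), $\nabla\mathcal T_{\mu_0}$ now has a polynomial Lipschitz constant. Since $0\le b_j^k\le Q$, the inner problems satisfy Setting 1 with a power of $N$. By Theorem 8, $g^{k+1}$ minimizes
$$F_k(g)=\mathcal T_{\mu_0}(g)-\langle b^k,g\rangle+P(g),\qquad P(g)=-\sum_j\int_0^{g_j}q_j,$$
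over $\mathcal K$ up to an error $\delta'$. We may take $\delta'$ to be any fixed inverse power of $N$.

Let $g^\star$ minimize $\mathcal J$ on $\mathcal K$, and put
$$\Delta_k=\mathcal T_{\mu_0}(g^\star)-\mathcal T_{\mu_0}(g^k)-\langle\nabla\mathcal T_{\mu_0}(g^k),g^\star-g^k\rangle\ge0.$$
Then $F_k(g^\star)-F_k(g^{k+1})=\Delta_{k+1}+G$, where
$$G=\langle\nabla\mathcal T_{\mu_0}(g^{k+1})-b^k,g^\star-g^{k+1}\rangle+P(g^\star)-P(g^{k+1}).$$
Move a fraction $s$ of the way from $g^{k+1}$ to $g^\star$. Smoothness of $\mathcal T_{\mu_0}$ and convexity of $P$ give $-\delta'\le sG+s^2N^c$. Taking $s=\sqrt{\delta'}$ yields $G\ge-\tau$, where $\tau=(1+N^c)\sqrt{\delta'}$.

Up to a constant, $F_k$ equals $\mathcal J$ plus the Bregman divergence of $\mathcal T_{\mu_0-\mu}$ based at $g^k$. This divergence is nonnegative. At $g^\star$ it is at most $(1-1/\Lambda)\Delta_k$, because $\mu_0-\mu\le(1-1/\Lambda)\mu_0$. Therefore
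$$\mathcal J(g^{k+1})-\mathcal J(g^\star)+\Delta_{k+1}\le(1-1/\Lambda)\Delta_k+\tau.$$
Iterating gives
$$\mathcal J(g^k)-\mathcal J(g^\star)\le(1-1/\Lambda)^k\Delta_0+\Lambda\tau\qquad(k\ge1).$$
Both $\Delta_0$ and $\Lambda$ are polynomial. So $k=O(\Lambda\log N)$ and a small inverse polynomial $\delta'$ suffice. ∎

**Proof of Corollary 10.** A planar Laguerre diagram clipped to $\Omega$ has size $O(n)$. It can be built, with a point location structure, in time $O(n\log n)$. Differentiating the masses gives the usual formulas
$$H_{jk}=-\frac1{|y_j-y_k|}\int_{\mathrm{Lag}_j\cap\mathrm{Lag}_k}S_\sigma(a_j)f_0\quad(j\ne k),\qquad\sum_kH_{jk}=\int_{\mathrm{Lag}_j}S_\sigma'(a_j)f_0.$$
Thus $m$, $H$ and $b^k$ each need $O(n)$ oracle calls.

The Newton matrix has $O(n)$ nonzero entries. Its eigenvalues lie between $\eta\omega$ and $N^{O(1)}$, and $\eta=N^{-O(1)}$ once $A$ is fixed. Solving with right-hand side $m_j(r_j+\eta/2)$ to relative accuracy $N^{-O(1)}$ therefore meets the tolerance in Sweep.

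Spielman and Teng (2014) solve a symmetric diagonally dominant system with $\ell$ nonzero entries, to relative error $\delta$ in the energy norm, in expected time $\ell\log^{O(1)}\ell\cdot\log(1/\delta)$.

In a reopening, each convex function $F_j$ has a polynomial Lipschitz constant. Point location gives its value and a subgradient in time $O(\log n)$. The planar ellipsoid method then finds $x_j$ with $O(\log N)$ evaluations. Multiplying by the counts in Theorem 9 gives the result. ∎

## Appendix F. Proof of Proposition 11: Large Contrast Encodes Matching

Label both sides of the graph by $\{1,\dots,k\}$. We may assume $n>k$. Let $n_i$ be the number of edges whose right endpoint is at most $i$.

Take as source the length measure on the two segments
$$I=\{(s,0,0):0\le s\le k\},\qquad I'=\{(0,s,1):0\le s\le n-k\}.$$
For each edge $e=(u,v)$, place a unit atom at $y_e=(u,v,z_e)$, where
$$z_e=\sum_{i=v}^{k-1}(n_i-i)-\sum_{i=u}^{k-1}i.$$
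Impose both marginals exactly. Minimizing the cost is then the same as maximizing $\int\langle x,y\rangle\,d\pi$.

Suppose atom $e$ receives mass $\alpha_e\in[0,1]$ from $I$, so that $\sum_e\alpha_e=k$. Let $C_i$ be the sum of $\alpha_e$ over edges with left endpoint at most $i$. Define $C_i'$ in the same way using right endpoints.

On each segment the monotone arrangement is optimal. Summation by parts shows that the best correlation for a given $\alpha$ is
$$\mathrm{const}-\tfrac12\sum_{i<k}C_i^2-\tfrac12\sum_{i<k}(n_i-C_i')^2-\sum_ez_e\alpha_e.$$
By the choice of $z_e$, this equals an explicit constant minus
$$\Gamma(\alpha)=\tfrac12\sum_{i<k}\big[(C_i-i)^2+(C_i'-i)^2\big].$$

A perfect matching gives $\Gamma=0$. If there is none, Hall's theorem provides a set of left vertices with fewer neighbours than elements. For every $\alpha$, some vertex then has a load that differs from $1$ by at least $1/(2k)$. Some cumulative sum therefore deviates by at least $1/(4k)$, and $\Gamma\ge1/(32k^2)$.

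All coordinates are $O(n^2)$. Convolve the source with the uniform measure on a ball of radius $n^{-c}$. Then mix in a fraction $n^{-c}$ of the uniform measure of mass $n$ on an enclosing cube. For large $c$, the optimal cost changes by less than $1/(200k^2)$.

The new density lies between $n^{-O(1)}$ and $n^{O(1)}$, and the atoms are distinct integer points. The optimal potentials can be chosen bounded by the range of the cost. Setting 1 therefore holds with $f_0$ constant and $N=n^{O(1)}$, and we may take $N\ge200k^2$. ∎
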